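# SIGN-ADAPTED SCALING: $O(\sqrt nL)$ ITERATIONS FOR LONG-STEP BARRIER AND PRIMAL AFFINE SCALING METHODS FROM A CENTERED START

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial updating allows the scaling matrix of an interior point method to differ from the current iterate by a factor $\rho>1$. This tolerance is used here to reduce the number of iterations. The scale of a variable is multiplied by $\rho$ if the search direction increases that variable, and divided by $\rho$ if the direction decreases it. A step may change each variable by a factor of at most $\rho^2$, and the starting point lies near the central path. For every fixed $\rho$, the primal logarithmic barrier method with a Goldstein–Armijo linesearch then needs $O(\sqrt nL)$ iterations and $O(nL)$ rank-one updates, however large the reductions of the barrier parameter are. With reductions by a constant factor it uses $O(n^3L)$ arithmetic operations; the known bounds for the usual scaling are $O(nL)$ iterations and $O(n^{3.5}L)$ operations. The new iteration and update bounds persist when the barrier term is dropped. This gives a polynomial variant of Dikin's primal affine scaling method that has no centering term and no dual iterate. Each direction costs $O(\log(nL))$ multiplications by the maintained inverse. The iteration bounds extend to semidefinite and hyperbolic programs with a bounded, strictly feasible region.

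**Key words.** linear programming, interior point method, logarithmic barrier function, affine scaling, partial updating, Goldstein–Armijo rule, hyperbolic programming

**AMS(MOS) subject classifications.** 90C05, 90C22, 90C51

## 1. Introduction

The complexity bound of the classical logarithmic barrier method deteriorates as the reductions of the barrier parameter become larger. If the parameter is multiplied by $1-\theta$ with $\theta$ of order $1/\sqrt n$, the method needs $O(\sqrt nL)$ Newton steps. For constant $\theta$, the bound of Roos and Vial [25] and Gonzaga [10] is $O(nL)$, and it grows like $1/(1-\theta)$ as $\theta$ approaches one.

Den Hertog, Roos, and Vial [7] combined this method with Karmarkar's partial updating [16], using the Goldstein–Armijo safeguard of Anstreicher [2]. In the Newton system they replace the iterate $x$ by a working vector $\tilde x$ with $1/\rho\le\tilde x_j/x_j\le\rho$. They obtain $O(n^3L)$ operations for small $\theta$ and $O(n^{3.5}L)$ for constant $\theta$. Thus the long-step version is still a factor $\sqrt n$ behind.

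At the extreme $\theta=1$ the barrier term disappears, and one obtains Dikin's primal affine scaling method [8]. We know of no polynomial bound for this method, even from a centered start, and Megiddo and Shub [19] showed that its trajectories can follow long edge paths. It converges when the steps go at most two thirds of the way to the boundary [26], but it may fail for longer steps [18]. For semidefinite programs it may converge to a nonoptimal point [21].

We show that both difficulties disappear if the working vector is chosen to anticipate the step. We take $\tilde x_j=\rho x_j$ when the resulting direction increases $x_j$, and $\tilde x_j=x_j/\rho$ when it decreases $x_j$. The right-hand side of the Newton system is unchanged. We also require that a step change no variable by a factor greater than $\rho^2$. Any fixed $\rho>1$ is allowed, so a step may cover any prescribed fraction, less than one, of the distance to the boundary, subject to the cap on growth. From a start near the central path we prove the following.

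* In the barrier method, dividing the parameter by any $\kappa>1$ costs $O(1+\sqrt n\ln\kappa)$ linesearches. Hence $O(\sqrt nL)$ iterations and $O(nL)$ rank-one updates suffice, uniformly for $1/\sqrt n\le\theta<1$. For constant $\theta$ the total is $O(n^3L)$ operations.
* The affine scaling method also needs only $O(\sqrt nL)$ iterations and $O(nL)$ rank-one updates. With exact directions, its objective values converge linearly to the optimum from every interior point, without nondegeneracy assumptions.
* The iteration bounds hold over every pointed hyperbolicity cone, and so for semidefinite programming, when the feasible region is bounded and strictly feasible. Here $n$ is the degree of the hyperbolic polynomial, and $L$ is replaced by the logarithm of the required reduction.

The second result has a simple geometric form. Write a candidate for the next iterate as $x_j(1+v_j)$, $j=1,\dots,n$. Dikin minimizes the objective over the feasible points of an ellipsoid $\sum_jv_j^2\le r^2$. Suppose that one minimizes it instead over the feasible points with
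$$\sum_{v_j>0}v_j^2+4\sum_{v_j<0}v_j^2\le1,$$
a body in which each variable can at most be doubled or halved. From a centered start, $O(\sqrt n\,\ell)$ repetitions reduce the error in the objective by a factor $2^\ell$.

Earlier improvements of the long-step bound use primal-dual methods. Peng, Roos, and Terlaky [23] obtain $O(\sqrt n\,L\log n)$ iterations by replacing the logarithmic barrier with a self-regular function. Ai and Zhang [1] obtain $O(\sqrt nL)$ iterations in a wide neighbourhood of the path. They treat the positive and negative parts of the right-hand side differently, and this is the closest precedent we know for our use of signs. Jiang, Kyng, and Zöcklein [15] recenter after a constant reduction by solving a fixed-point equation with a randomized method. For general self-concordant functions, Dvurechensky and Nesterov [9] improve on the damped Newton bound by following an auxiliary path. Our inner iterations, like those of [7], are descent steps on one fixed primal barrier function.

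The known polynomial relatives of affine scaling add centering steps [4], use primal-dual scaling [20], [14], or replace the inscribed ellipsoid by a circumscribed cone [24]. The last approach also covers hyperbolic programs, with $O(\sqrt n)$ iterations per halving of the gap. As far as we know, ours is the first polynomial bound for steps of constant length along projected cost vectors whose scaling stays within a constant factor of the primal iterate.

We make no claim about the unmodified methods. We count arithmetic operations at unit cost, as in [7], and our totals do not improve on the best ones for linear programming [3], [15].

The analysis does not seek a large decrease of the barrier function in each step. It bounds the total length of the steps, which controls both the iterations and the updates. Length in the local norm is the measure studied by Nesterov and Todd [22]. Our tool is the Bregman distance to a fixed reference point, familiar from proximal methods [6]. For the ordinary Newton step this distance suffers an error that is amplified by variables far below their reference values. The new observation is that the sign rule makes the contribution of these variables favourable.

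Section 2 contains estimates for distances to the central path. The algorithms are stated in §3 and analyzed in §4. Hyperbolic programs are treated in §5.

**Notation.** We write $e$ for the all-one vector, $X$ for the diagonal matrix formed from a vector $x$, and $t_+=\max\{t,0\}$. Scalar functions act on vectors componentwise. The Euclidean norm is $\|\cdot\|$, and $\|d\|_x=\|X^{-1}d\|$. The orthogonal projection onto the null space of a matrix $B$ is $P_B$. Constants in $O(\cdot)$ depend only on the parameters $\rho$ and $\zeta$ of §3.

## 2. Distances to the central path

The problem is
$$\text{(P)}\qquad\min\{c^Tx:\ Ax=b,\ x\ge0\},$$
where $A$ is an $m\times n$ matrix of rank $m$. As in [7], the data are integers of total length $L$, the feasible set is bounded, and the set $\mathcal F$ of positive feasible points is nonempty. Let $x^*$ be an optimal solution.

For $\mu>0$ the barrier function
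$$f(x,\mu)=\frac{c^Tx}{\mu}-\sum_{j=1}^n\ln x_j\tag{1}$$
has a unique minimizer $x(\mu)$ on $\mathcal F$. Let $\delta(x,\mu)$ be the least $\delta\geq 0$ such that
$$|\nabla f(x,\mu)^Td|\le\delta\|d\|_x\quad\text{whenever }Ad=0.\tag{2}$$
This equals $\|P_{AX}(Xc/\mu-e)\|$, the proximity measure of [7].

The Bregman distance of the logarithmic barrier is
$$D(z,x)=\sum_{j=1}^n\Big(\frac{z_j}{x_j}-1-\ln\frac{z_j}{x_j}\Big)\ge0.\tag{3}$$
Given a current point $x\in\mathcal F$ and a reference point $z\in\mathcal F$, we always write
$$y=X^{-1}z,\quad\psi=D(z,x),\quad G=D(x,z),\quad\gamma=\psi+G,\quad\beta=\sqrt{\min\{n,\gamma\}}.\tag{4}$$
Thus $\|x-z\|_x=\|e-y\|$ and
$$\gamma=\sum_j\Big(y_j+\frac1{y_j}-2\Big)=\sum_j\frac{(1-y_j)^2}{y_j}.$$
We shall use the inequality
$$t-1-\ln t=\int_1^t\frac{s-1}{s}\,ds\ \ge\ \frac{(t-1)^2}{2\max\{1,t\}}\qquad(t>0).\tag{5}$$

**LEMMA 2.1.** *For all $x,z\in\mathcal F$,*
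$$\|(e-y)_+\|\le\beta,\qquad\|e-y\|\le\gamma+\sqrt\gamma,\qquad\|e-y\|\le2\psi+\sqrt{2\psi}.$$

*Proof.* If $y_j<1$, then $(1-y_j)^2$ is at most $1$ and at most $(1-y_j)^2/y_j$. This gives the first bound.

Put $t=\|e-y\|$, so that $\max\{1,y_j\}\le1+t$ for all $j$. The formula for $\gamma$ and (5) show that $t^2\le a(1+t)$, both for $a=\gamma$ and for $a=2\psi$. This inequality implies $t\le a+\sqrt a$. □

**LEMMA 2.2.** *If $z=x(\mu)$, then*
$$\frac{c^T(x-z)}\mu=\sum_j\frac1{y_j}-n.\tag{6}$$
*Moreover, $f(x,\mu)-f(z,\mu)=G$ and $\nabla f(x,\mu)^T(x-z)=\gamma$.*

*Proof.* Equation (6) is the optimality condition $\nabla f(z,\mu)^T(x-z)=0$. Adding $\sum_j\ln y_j$ to both sides gives the second identity. Subtracting $n-e^Ty$ from both sides gives the third. □

The next two lemmas concern nearly centered points. They are versions of standard consequences of primal-dual orthogonality; see, e.g., [15, §2.1]. We prove them in a form that also serves in §5.

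**LEMMA 2.3.** *Let $\delta(x,\mu)\le\frac12$, let $z$ be any feasible point, and put $y=X^{-1}z$. Then*
$$\frac{c^T(x-z)}\mu\ \le\ T:=n-e^Ty+\tfrac12\|e-y\|\ \le\ \tfrac32n-\tfrac12e^Ty.\tag{7}$$
*In particular, $c^Tx-c^Tx^*\le\frac32n\mu$ and $e^TX^{-1}x^*\le3n$.*

*Proof.* The first inequality follows from (2) with $d=x-z$. The second holds because $y\ge0$ implies $\|e-y\|\le n+e^Ty$. For $z=x^*$ the left-hand side of (7) is nonnegative, and the last two assertions follow. □

**LEMMA 2.4.** *Let $\delta(x,\mu)\le\frac12$, $\kappa\ge1$, and $z=x(\mu/\kappa)$. Then*
$$\sqrt\gamma\le1+3(\kappa-1)\sqrt n\qquad\text{and}\qquad\psi\le4n+n\ln(3\kappa).$$

*Proof.* By (6), applied with parameter $\mu/\kappa$, and by (7),
$$\sum_j\frac1{y_j}-n\le\kappa T.\tag{8}$$
Bounding the Euclidean norm by the $l_1$ norm and using Lemma 2.1, we get
$$T\le\sum_j\big((1-y_j)+\tfrac12|1-y_j|\big)\le\tfrac32\sum_j(1-y_j)_+\le\tfrac32\sqrt n\,\beta.$$
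Subtract $n-e^Ty=T-\frac12\|e-y\|$ from (8). This gives
$$\gamma\le(\kappa-1)T+\tfrac12\|e-y\|\le\tfrac32(\kappa-1)\sqrt{n\gamma}+\tfrac12(\gamma+\sqrt\gamma),$$
which implies the first bound.

By (8) we have $T\ge-n$, so (7) yields $e^Ty\le5n$. Since $T\le\frac32n$, (8) also yields $\sum_j1/y_j\le3\kappa n$. By concavity of the logarithm,
$$\psi=e^Ty-n+\sum_j\ln(1/y_j)\le4n+n\ln(3\kappa).\qquad\square$$

## 3. The sign-adapted algorithms

Fix $\rho>1$ and $0<\zeta\le\frac12$, and put $R=\rho^2$. Let $F$ be the convex function that is being minimized, and let $g=\nabla F(x)$. The two main cases are $F=f(\cdot,\mu)$ and $F(x)=c^Tx$. The direction $p$ used in [7] solves
$$\begin{pmatrix}\tilde X^{-2}&A^T\\A&0\end{pmatrix}\begin{pmatrix}-p\\\pi\end{pmatrix}=\begin{pmatrix}g\\0\end{pmatrix},\qquad\frac1\rho\le\frac{\tilde x_j}{x_j}\le\rho.\tag{9}$$
We ask in addition that
$$\tilde x_j=\rho x_j\ \text{ if }p_j\ge0,\qquad\tilde x_j=x_j/\rho\ \text{ if }p_j<0.\tag{10}$$

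Although $\tilde x$ now depends on $p$, conditions (9) and (10) determine $p$ uniquely. To see this, define
$$\sigma(t)=\begin{cases}t/R,&t\ge0,\\Rt,&t<0,\end{cases}\qquad q(t)=\tfrac12t\sigma(t),\qquad Q_x(p)=\sum_jq(p_j/x_j).$$
Since $q'=\sigma$, the function $Q_x$ is strongly convex and $\nabla Q_x(p)=X^{-1}\sigma(X^{-1}p)$. Thus (9) and (10) are the optimality conditions of
$$\min\{g^Tp+Q_x(p):\ Ap=0\}.$$

We shall not need the exact solution. For $0\le\varepsilon\le1/(2R)$, call $p$ an *$\varepsilon$-direction* for $g$ at $x$ if $Ap=0$ and
$$|(g+\nabla Q_x(p))^Td|\le\varepsilon\|p\|_x\|d\|_x\quad\text{whenever }Ad=0.\tag{11}$$
The exact direction is the case $\varepsilon=0$. We have $\nabla Q_x(p)^Tp\ge\|p\|_x^2/R$ and $|\nabla Q_x(p)^Td|\le R\|p\|_x\|d\|_x$. Hence every $\varepsilon$-direction satisfies
$$-g^Tp\ge\frac{\|p\|_x^2}{2R},\qquad|g^Td|\le2R\|p\|_x\|d\|_x\quad\text{whenever }Ad=0.\tag{12}$$
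For the barrier function it follows that $\|p\|_x\le1/(4R)$ implies $\delta(x,\mu)\le\frac12$.

For a step $x^+=x+\alpha p$ with $\alpha>0$, write $u=X^{-1}p$ and $v=\alpha u$. The *length* of the step is $\|v\|$. The step is *admissible* if $p$ is an $\varepsilon$-direction for $\nabla F(x)$,
$$1/R\le1+v_j\le R\quad\text{for all }j,\tag{13}$$
and the Goldstein–Armijo condition
$$F(x)-F(x^+)\ge-\zeta\alpha\,g^Tp\tag{14}$$
holds. By (12) and (13), an admissible step satisfies
$$F(x)-F(x^+)\ge\frac\zeta{2R}\,\frac{\|v\|^2}\alpha\qquad\text{and}\qquad\|v\|\le R\sqrt n.\tag{15}$$

**LEMMA 3.1.** *Let $F=f(\cdot,\mu)$ and let $p\ne0$ be an $\varepsilon$-direction. Then the step size*
$$\bar\alpha=\min\Big\{\frac1{4R^2},\ \frac{1-1/R}{\|u\|_\infty}\Big\}$$
*is admissible. The minimizer of $F(x+\alpha p)$ over the admissible step sizes is at least $\bar\alpha$.*

*Proof.* Let $0\le\alpha\le\bar\alpha$. Then $1/R\le1+v_j\le2-1/R\le R$. By (12),
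$$\frac d{d\alpha}F(x+\alpha p)=g^Tp+\alpha\sum_j\frac{u_j^2}{1+\alpha u_j}\le g^Tp+\frac{\|u\|^2}{4R}\le\tfrac12g^Tp.$$
So $F$ decreases strictly on this interval, and (14) holds there. □

The signs in (10) may change at every iteration, so we never invert the matrix in (9). Instead we keep a second vector $\bar x$ with $1/\rho\le\bar x_j/x_j\le\rho$, updated by the rule of [7], together with $(A\bar X^2A^T)^{-1}$. A change in one coordinate of $\bar x$ is a rank-one update and costs $O(n^2)$ operations. The maintained inverse serves as a preconditioner, as it does in [3].

**LEMMA 3.2.** *Given this inverse and $0<\varepsilon\le1/(2R)$, an $\varepsilon$-direction can be computed in $O(n^2\log(1/\varepsilon))$ operations.*

*Proof.* Start from $p=0$ and repeat
$$p:=p-R^{-2}\,\bar XP_{A\bar X}\bar X\,\big(g+\nabla Q_x(p)\big).$$
Each repetition costs $O(n^2)$ operations and preserves $Ap=0$. The exact direction $p^*$ is a fixed point.

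In the variable $w=\bar X^{-1}p$, the iteration applies the scalar maps
$$w_j\mapsto w_j-R^{-2}\big(\bar x_jg_j+(\bar x_j/x_j)^2\sigma(w_j)\big)$$
and then projects orthogonally. These maps have slopes in $[0,1-R^{-4}]$. So the iteration contracts by the factor $1-R^{-4}$ in the norm $\|\cdot\|_{\bar x}$, which is within a factor $\rho$ of $\|\cdot\|_x$. After $\lceil R^4\ln(2R^2/\varepsilon)\rceil$ repetitions,
$$\|p-p^*\|_x\le\frac\varepsilon{2R}\|p^*\|_x.$$
In particular $\|p^*\|_x\le2\|p\|_x$. Since $\sigma$ has Lipschitz constant $R$, the left-hand side of (11) is at most $R\|p-p^*\|_x\|d\|_x\le\varepsilon\|p\|_x\|d\|_x$. □

We can now state the first algorithm.

**Sign-adapted barrier algorithm**

```
Input:
  parameters ρ > 1, 0 < ζ ≤ 1/2 and 0 ≤ ε ≤ 1/(2R), where R = ρ²;
  barrier values μ_0 > μ_1 > ... > μ_K > 0;
  a positive feasible point x⁰ with δ(x⁰, μ_0) ≤ 1/2;
begin
  x := x⁰;  x̄ := x⁰;
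  for k := 1 to K do
  begin (outer step)
    p := an ε-direction for ∇f(x, μ_k);
    while ‖p‖_x > 1/(4R) do
    begin (inner step)
      choose any admissible α ≥ ᾱ, for instance by a linesearch;
      x := x + αp;
      reset x̄_j := x_j for each j with x̄_j/x_j outside (1/ρ, ρ);
      p := an ε-direction for ∇f(x, μ_k)
    end (inner step)
  end (outer step)
end.
```

The $k$th outer step ends with $\delta(x,\mu_k)\le\frac12$. Every inner step has length
$$\|v\|\ge\bar\alpha\|u\|\ge\min\Big\{\frac1{16R^3},\ 1-\frac1R\Big\}.\tag{16}$$

The second algorithm takes $F(x)=c^Tx$, for which (14) always holds.

**Sign-adapted affine scaling algorithm**

```
Input:
  parameters ρ > 1 and 0 ≤ ε ≤ 1/(2R);  an iteration limit N;
  a positive feasible point x⁰;
begin
  x := x⁰;  x̄ := x⁰;
  repeat N times
  begin
    p := an ε-direction for c;  if p = 0 then stop;
    choose any α > 0 that satisfies (13) and ‖αp‖_x ≥ 1 − 1/R;
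    x := x + αp;
    reset x̄_j := x_j for each j with x̄_j/x_j outside (1/ρ, ρ)
  end
end.
```

If $p=0$, then (12) shows that every feasible point is optimal. Otherwise the largest $\alpha$ allowed by (13) is a valid choice.

Another valid step is to minimize the objective over the feasible points with
$$\sum_{v_j>0}\frac{v_j^2}{(R-1)^2}+\sum_{v_j<0}\frac{v_j^2}{(1-1/R)^2}\le1.$$
Indeed, this body is a level set of $Q_x$, so the minimizer is the positive multiple of the exact direction that lies on its boundary. The choice $R=2$ gives the method described in §1.

## 4. Convergence analysis of the sign-adapted algorithms

We begin with the effect of one step on the distance to a reference point. From it we derive bounds on the total length of the steps, first for affine scaling and then for the barrier method. The numbers of updates and of operations are estimated last. Throughout, $c_0\le1/(2R)$ is a sufficiently small positive constant depending only on $\rho$ and $\zeta$, and
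$$C_1=R^2\sqrt{2/\zeta}+R+4.$$

The role of the sign rule can be seen from (9). If we could take $\tilde x_j^2=x_jx_j^+$, the step would satisfy
$$(X^+)^{-1}e=X^{-1}e+\alpha(g-A^T\pi).$$
For $g=c$ this is the Bregman proximal step, which maps central points to central points [13] but is as hard to compute as they are. With $\tilde x=x$, the equality becomes "$\ge$", so every error is towards the boundary. With (10) and (13), it becomes "$\le$". This is why only the positive part of $e-y$ is multiplied by $R$ in the next lemma.

**LEMMA 4.1.** *Let $p$ be an $\varepsilon$-direction for $g$ at $x$, and let $x^+=x+\alpha p$ satisfy (13). Then, for every $z\in\mathcal F$,*
$$D(z,x^+)-D(z,x)\le-\alpha g^T(x-z)+\Big(R\|v\|+R\|(e-y)_+\|+\varepsilon\|e-y\|\Big)\|v\|.$$

*Proof.* Put $r_j=v_j/(1+v_j)-\sigma(v_j)$. Then
$$r_j=v_j\Big(\frac1{1+v_j}-\frac1R\Big)\ \text{ if }v_j\ge0,\qquad r_j=|v_j|\Big(R-\frac1{1+v_j}\Big)\ \text{ if }v_j<0.$$
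In both cases (13) gives
$$0\le r_j\le R|v_j|.\tag{17}$$
By the definition of $D$,
$$\begin{aligned}D(z,x^+)-D(z,x)&=\sum_j\Big(\ln(1+v_j)-\frac{y_jv_j}{1+v_j}\Big)\\&=\sum_j\Big(\ln(1+v_j)-\frac{v_j}{1+v_j}\Big)+(e-y)^Tr+(e-y)^T\sigma(v).\end{aligned}\tag{18}$$
We bound the three terms in the last line. Since $\ln(1+t)\le t$, the first is at most $\sum_jv_j^2/(1+v_j)\le R\|v\|^2$. By (17), the second is at most $R\|(e-y)_+\|\,\|v\|$. The third equals $\alpha\nabla Q_x(p)^T(x-z)$. By (11) with $d=x-z$, it is at most $-\alpha g^T(x-z)+\varepsilon\|v\|\,\|e-y\|$. □

The first length bound holds for any differentiable convex function. It involves no smoothness constant, and it does not use the boundedness of the feasible set.

**THEOREM 4.2.** *Let $F$ be convex on the feasible set and differentiable on $\mathcal F$, with a minimizer $x^*$. Let $x^0,\dots,x^N\in\mathcal F$ be generated by admissible steps, and put*
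$$\Delta_k=F(x^k)-F(x^*),\qquad\chi=\sum_jx_j^*/x_j^0.$$
*Let $\ell\ge1$. Suppose that $\Delta_k>2^{-\ell}\Delta_0$ for all $k<N$ and that $\varepsilon\le c_0/(\chi+n\ell)$. Then the total length of the steps is*
$$O\big(\sqrt{\ell(\chi+n\ell)}\big).$$

*Proof.* Put $W=\chi+n\ell$ and $\tau=2^{-\ell-1}$. We use the reference point $z=(1-\tau)x^*+\tau x^0$. By convexity, for $i<N$,
$$\nabla F(x^i)^T(x^i-z)\ge F(x^i)-F(z)\ge\Delta_i-\tau\Delta_0\ge\tfrac12\Delta_i.$$
Write $\psi_i=D(z,x^i)$. Since $\tau\le z_j/x_j^0\le1+x_j^*/x_j^0$, we have $\psi_0\le\chi+n\ln(1/\tau)\le2W$.

Let $\Lambda_k$ be the total length of the first $k$ steps. We prove by induction on $k\le N$ that $\varepsilon\psi_k\le1$ and $\Lambda_k\le C\sqrt{\ell W}$, where $C=4\sqrt{R/\zeta}+8RC_1/\zeta$. For $k=0$ this holds because $c_0\le\frac12$.

Assume that $\varepsilon\psi_i\le1$ for all $i<k$. At these iterates Lemma 2.1 gives $\varepsilon\|e-y\|\le4$ and $\|(e-y)_+\|\le\sqrt n$. By Lemma 4.1 and (15),
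$$\psi_{i+1}-\psi_i\le-\tfrac12\alpha_i\Delta_i+C_1\sqrt n\,\|v^i\|.$$
Summation yields
$$\psi_k+\tfrac12\sum_{i<k}\alpha_i\Delta_i\le2W+C_1\sqrt n\,\Lambda_k.\tag{19}$$

On the other hand, (15) gives
$$\|v^i\|^2\le\frac{2R}\zeta\,\alpha_i\Delta_i\cdot\frac{\Delta_i-\Delta_{i+1}}{\Delta_i}.$$
The last quotient is at most $\ln(\Delta_i/\Delta_{i+1})$ for $i<k-1$, and at most $1$ for $i=k-1$. Hence these quotients sum to at most $1+\ell\ln2\le2\ell$. By the Cauchy–Schwarz inequality and (19),
$$\Lambda_k^2\le\frac{4R\ell}\zeta\sum_{i<k}\alpha_i\Delta_i\le\frac{8R\ell}\zeta\big(2W+C_1\sqrt n\,\Lambda_k\big).$$
Therefore
$$\Lambda_k\le4\sqrt{R\ell W/\zeta}+8RC_1\sqrt n\,\ell/\zeta\le C\sqrt{\ell W},$$
where we used $n\ell\le W$. Substituting this into (19), we find $\psi_k\le(2+C_1C)W$. So $\varepsilon\psi_k\le1$ provided that $c_0\le1/(2+C_1C)$. This completes the induction. □

**THEOREM 4.3.** *Let $x^0\in\mathcal F$, $\chi=\sum_jx_j^*/x_j^0$, $\ell\ge1$, and $\varepsilon\le c_0/(\chi+n\ell)$. The sign-adapted affine scaling algorithm reduces $c^Tx-c^Tx^*$ by a factor $2^\ell$ within*
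$$O\big(\sqrt n\,\ell+\sqrt{\chi\ell}\big)$$
*iterations. If $\delta(x^0,\mu)\le\frac12$ for some $\mu>0$, this bound is $O(\sqrt n\,\ell)$.*

*Proof.* Each step is admissible for $F(x)=c^Tx$ and has length at least $1-1/R$. So the first assertion follows from Theorem 4.2. For the second, Lemma 2.3 gives $\chi\le3n$. □

With exact directions the theorem applies for all $\ell$ at once. Hence the objective values converge linearly to the optimum from every $x^0\in\mathcal F$.

Applied to the barrier function, Theorem 4.2 would lose a logarithmic factor in each outer iteration. We avoid this loss by using Lemma 2.2. Define
$$h(t)=\begin{cases}t,&0\le t\le n,\\n+n\ln(t/n),&t>n.\end{cases}$$
This function is increasing, concave, and differentiable. It satisfies $h'\le1$ and $th'(t)=\min\{n,t\}\le h(t)\le t$.

**THEOREM 4.4.** *Let $z=x(\mu)$, and let*
$$W=\min\{\psi+h(G),\ h(\psi)+G\}$$
*be evaluated at an arbitrary point of $\mathcal F$. If $\varepsilon W\le c_0$, then every sequence of admissible steps for $f(\cdot,\mu)$ from this point has total length*
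$$O\big(\sqrt W+W/\sqrt n\big).$$

*Proof.* Put $C_2=2RC_1^2/\zeta$. Use the potential
$$\Psi=\psi+C_2h(G)\qquad\text{or}\qquad\Psi=h(\psi)+C_2G,$$
according as the first or the second expression attains the minimum at the starting point. Initially $\Psi\le C_2W$, so $\varepsilon\Psi\le1$ if $c_0\le1/C_2$. We show that every step from a point with $\varepsilon\Psi\le1$ decreases $\Psi$. The condition $\varepsilon\Psi\le1$ then holds throughout.

Consider such a step, with $v\ne0$. We first bound its length. We have
$$0\le f(x,\mu)-f(x^+,\mu)=-\alpha g^Tp-\sum_j\big(v_j-\ln(1+v_j)\big).$$
By (5) and (13), it follows that $-\alpha g^Tp\ge\|v\|^2/(2R)$. Lemma 2.2 and (14) now give $G\ge\zeta\|v\|^2/(2R)$. Together with $\|v\|\le R\sqrt n$, this shows that
$$\|v\|\le R\sqrt{2/\zeta}\;\beta.\tag{20}$$

Let $(a_1,a_2)=(1,h'(G))$ for the first potential and $(a_1,a_2)=(h'(\psi),1)$ for the second. By concavity of $h$,
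$$\Psi^+-\Psi\le a_1(\psi^+-\psi)+C_2a_2(G^+-G).\tag{21}$$
In both cases
$$a_1\le1,\qquad a_1\psi\le\min\{\Psi,\gamma\},\qquad a_1a_2\gamma\ge h'(\gamma)\gamma=\beta^2.$$
Put $t=a_1\psi$. Since $\varepsilon\le1$ and $\varepsilon t\le1$, Lemma 2.1 gives
$$a_1\varepsilon\|e-y\|\le\varepsilon\big(2t+\sqrt{2t}\big)\le4\min\{1,\sqrt t\}\le4\beta.\tag{22}$$

We estimate $\psi^+-\psi$ in (21) by Lemma 4.1, using Lemmas 2.1 and 2.2 together with (20) and (22). We estimate $G^+-G$ by (15). The result is
$$\Psi^+-\Psi\le-a_1\alpha\gamma-C_1^2a_2\frac{\|v\|^2}\alpha+C_1\beta\|v\|.$$
By the arithmetic-geometric mean inequality, the first two terms on the right add up to at most $-2C_1\sqrt{a_1a_2\gamma}\,\|v\|\le-2C_1\beta\|v\|$. Hence
$$\Psi-\Psi^+\ge C_1\beta\|v\|.$$

Finally, $\Psi\le C_2\gamma$, so $\beta^2\ge\min\{n,\Psi\}/C_2$. It follows that
$$\sqrt{\frac\zeta{2R}}\;\|v\|\le\frac{\Psi-\Psi^+}{\sqrt{\min\{n,\Psi\}}}\le\frac{\Psi-\Psi^+}{\sqrt n}+2\big(\sqrt\Psi-\sqrt{\Psi^+}\big).$$
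The right-hand side telescopes over the steps. Since $0\le\Psi\le C_2W$, the theorem follows. □

**THEOREM 4.5.** *Let $\ell_k=\ln(\mu_{k-1}/\mu_k)$, and suppose that $\varepsilon\le c_0/(49n(1+\ell_k))$ for every $k$. In the $k$th outer iteration of the sign-adapted barrier algorithm, both the number of inner steps and their total length are*
$$O(1+\sqrt n\,\ell_k).$$
*Over the whole run, both are $O\big(K+\sqrt n\ln(\mu_0/\mu_K)\big)$.*

*Proof.* The outer iteration starts with $\delta(x,\mu_{k-1})\le\frac12$. We apply Lemma 2.4 with $\kappa=\exp(\ell_k)$ to bound the quantity $W$ of Theorem 4.4.

If $\ell_k\le1$, then $\kappa-1\le2\ell_k$, and
$$W\le\gamma\le(1+6\ell_k\sqrt n)^2\le49n.$$
If $\ell_k>1$, then $G\le\gamma\le9\kappa^2n$, and
$$W\le\psi+h(G)\le5n+3n\ln(3\kappa)\le12n\ell_k.$$
In both cases $\varepsilon W\le c_0$ and $\sqrt W+W/\sqrt n=O(1+\sqrt n\,\ell_k)$. Theorem 4.4 bounds the total length, and (16) then bounds the number of steps. □

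Theorem 4.4 also shows how to obtain a centered start. Let $x\in\mathcal F$ satisfy $x\ge2^{-L}e$, and let $\mu_0=2^{O(L)}$ bound the variation of $c^Tx$ over the feasible set. For $z=x(\mu_0)$ we have $y_j\le2^{O(L)}$ and, by Lemma 2.2, $|G-\sum_j\ln y_j|\le1$. Hence $G=O(nL)$ and $\psi\le e^Ty+1$, so that $h(\psi)+G=O(nL)$. With $\varepsilon$ a sufficiently small multiple of $1/(nL)$, the inner loop therefore reaches $\delta(x,\mu_0)\le\frac12$ in $O(\sqrt nL)$ steps.

It remains to count the coordinate updates. The argument is the usual one [16], [2], [7].

**LEMMA 4.6.** *In either algorithm, steps of total length $\Lambda$ cause at most $R\sqrt n\,\Lambda/\ln\rho$ updates of coordinates of $\bar x$.*

*Proof.* A coordinate $\bar x_j$ is updated only after $\ln x_j$ has moved by at least $\ln\rho$ since $\bar x_j$ was last set. By (13), the total movement of the logarithms in one step is
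$$\sum_j|\ln(1+v_j)|\le R\sum_j|v_j|\le R\sqrt n\,\|v\|.\qquad\square$$

As in [7], we allow $O(n^2)$ operations for a linesearch. The default step $\bar\alpha$ takes only $O(n)$.

**COROLLARY 4.7.** *Let $\delta(x^0,\mu_0)\le\frac12$ with $\mu_0\le2^{O(L)}$, and let $\varepsilon$ be of the order allowed by Theorem 4.5 or Theorem 4.3. In each of the following cases, a feasible point with $c^Tx-c^Tx^*\le2^{-L}$ is found in $O(\sqrt nL)$ iterations with $O(nL)$ coordinate updates.*

* *The barrier algorithm is run with $\mu_k=\max\{(1-\theta)\mu_{k-1},\,2^{-L}/(2n)\}$ until $\mu_k\le2^{-L}/(2n)$, where $\theta$ is any number in $[1/\sqrt n,1)$. The constants in the iteration and update bounds do not depend on $\theta$. The number of arithmetic operations is $O(n^3L)$ if $\theta$ is bounded away from one, and $O(n^3L+n^{2.5}L\log L)$ in general.*
* *The affine scaling algorithm is run from $x^0$. The number of arithmetic operations is $O(n^3L+n^{2.5}L\log L)$.*

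*Proof.* In the first case $\ln(\mu_0/\mu_K)=O(L)$ and $K=O(\sqrt nL)$. Lemma 2.3 gives the accuracy. Theorem 4.5 bounds the number of steps and their total length by $O(\sqrt nL)$.

In the second case Lemma 2.3 gives $c^Tx^0-c^Tx^*\le2^{O(L)}$ and $\chi\le3n$. Theorems 4.2 and 4.3 with $\ell=O(L)$ give the same two bounds.

By Lemma 4.6 there are $O(nL)$ updates. Together with the initial inversion they cost $O(n^3L)$ operations. By Lemma 3.2, the directions cost $O(n^{2.5}L\log(1/\varepsilon))$ operations in all. Here $1/\varepsilon=O(n)$ if $\theta$ is bounded away from one, and $1/\varepsilon=O(nL)$ in every case. □

The orders $\sqrt n\,\ell$ for the length and $n\ell$ for the updates cannot be lowered. Take $\min\{e^Tx:\ x+x'=e,\ x,x'\ge0\}$, started at $x=x'=e/2$. Reducing the objective by a factor $2^\ell$ forces at least half of the coordinates of $x$ to shrink by a factor $2^{\ell-1}$. For large $\ell$, each of them is updated $\Omega(\ell)$ times, and Lemma 4.6 then gives total length $\Omega(\sqrt n\,\ell)$.

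## 5. Semidefinite and hyperbolic programming

Let $H$ be a hyperbolic polynomial of degree $n$ on a Euclidean space. Let $\mathcal K$ be its open hyperbolicity cone, with $H>0$ on $\mathcal K$, and suppose that the closure $\bar{\mathcal K}$ contains no line. We consider
$$\text{(HP)}\qquad\min\{c^Tx:\ Ax=b,\ x\in\bar{\mathcal K}\},\qquad f(x,\mu)=\frac{c^Tx}\mu-\ln H(x).$$
We assume that the feasible set is bounded and that $\mathcal F=\{x\in\mathcal K:Ax=b\}$ is nonempty. Linear programming is the case $H(x)=\prod_jx_j$. Semidefinite programming is the case $H=\det$ on the symmetric matrices of order $n$.

For $x\in\mathcal K$, let $\lambda_x(d)$ be the vector of the $n$ roots of $t\mapsto H(tx-d)$. We use the following standard facts [11], [5], in which the order of the roots is immaterial.

(a) The roots are real. They are all positive exactly when $d\in\mathcal K$, and all nonnegative exactly when $d\in\bar{\mathcal K}$.

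(b) One has $\lambda_x(sx+td)=se+t\lambda_x(d)$ and $H(d)=H(x)\prod_j\lambda_x(d)_j$. For $z\in\mathcal K$, the entries of $\lambda_z(x)$ are the reciprocals of those of $\lambda_x(z)$.

(c) The derivative of $\ln H$ at $x$ in the direction $d$ is $e^T\lambda_x(d)$. The Hessian of $-\ln H$ at $x$ is positive definite and defines the norm $\|d\|_x=\|\lambda_x(d)\|$.

We carry over the definitions of §§2–4 by replacing $X^{-1}d$ with $\lambda_x(d)$. Thus
$$u=\lambda_x(p),\qquad y=\lambda_x(z),\qquad Q_x(p)=\sum_jq(u_j),\qquad\chi=e^T\lambda_{x^0}(x^*),$$
and
$$D(z,x)=\sum_j(y_j-1-\ln y_j)=e^T\lambda_x(z)-n-\ln H(z)+\ln H(x).\tag{23}$$
Directions are defined by (11), and admissible steps by (13) and (14). The vector $\bar x$ is omitted.

We need the theorem of Helton and Vinnikov [12], in the form given by Lewis, Parrilo, and Ramana [17]. For $x\in\mathcal K$ and any vectors $p$ and $z$, there are real symmetric matrices $U$ and $Y$ of order $n$ such that
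$$H(t_0x+t_1p+t_2z)=H(x)\det(t_0I+t_1U+t_2Y)\quad\text{for all }t_0,t_1,t_2.\tag{24}$$
In particular, $\lambda_x(t_0x+t_1p+t_2z)$ is the spectrum of $t_0I+t_1U+t_2Y$.

**THEOREM 5.1.** *Under the assumptions of this section, Theorems 4.2–4.5 hold for (HP). In particular, let $\delta(x^0,\mu_0)\le\frac12$ and let $\varepsilon$ be as in those theorems. The barrier algorithm reaches a point with $c^Tx-c^Tx^*\le\frac32n\mu_K$ in $O(K+\sqrt n\ln(\mu_0/\mu_K))$ iterations. For $\ell\ge1$, the affine scaling algorithm reduces $c^Tx-c^Tx^*$ by a factor $2^\ell$ in $O(\sqrt n\,\ell)$ iterations.*

*Proof.* We first verify the properties of $Q_x$. If $\varphi$ is a convex function on the real line, then $d\mapsto\sum_j\varphi(\lambda_x(d)_j)$ is convex [5]. Hence
$$Q_x-\frac1{2R}\|\cdot\|_x^2\qquad\text{and}\qquad\frac R2\|\cdot\|_x^2-Q_x$$
are convex. Their sum is a quadratic form, so both are differentiable. Thus $Q_x$ is strongly convex and differentiable, and the exact direction exists and is unique.

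Differentiating $\operatorname{tr}q(\cdot)$ in the representation (24), we obtain
$$\nabla Q_x(p)^T(t_0x+t_1p+t_2z)=\operatorname{tr}\big(\sigma(U)(t_0I+t_1U+t_2Y)\big).\tag{25}$$
It follows that $\nabla Q_x(p)^Tp\ge\|p\|_x^2/R$, and that $|\nabla Q_x(p)^Tz|\le R\|p\|_x\|z\|_x$ for every $z$. So (12) and (15) hold.

Next we prove Lemma 4.1. Let $z\in\mathcal F$. After an orthogonal similarity, we may assume that $U$ in (24) is diagonal, with diagonal $u$. Let $\hat y$ be the diagonal of $Y$; the spectrum of $Y$ is $y$. By (c) and (24),
$$e^T\lambda_x(z)=\sum_j\hat y_j,\qquad e^T\lambda_{x^+}(z)=\operatorname{tr}\big((I+\alpha U)^{-1}Y\big)=\sum_j\frac{\hat y_j}{1+v_j}.$$
Also $H(x^+)=H(x)\prod_j(1+v_j)$. By (23), identity (18) therefore holds with $\hat y$ in place of $y$.

The first term of that identity is bounded as before. By (25), the third term equals $\alpha\nabla Q_x(p)^T(x-z)$, and (11) bounds it as before because $\|x-z\|_x=\|e-y\|$. By (17), the second term is at most $R\|(e-\hat y)_+\|\,\|v\|$. The diagonal of a symmetric matrix is the image of its spectrum under a doubly stochastic matrix, and $t\mapsto(1-t)_+^2$ is convex. Hence $\|(e-\hat y)_+\|\le\|(e-y)_+\|$, and Lemma 4.1 follows.

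The other arguments never combine the entries of $u$ with those of $y$. Lemmas 2.1–2.4 use only the vector $y$ and the identities
$$\nabla\ln H(x)^T(x-z)=n-e^Ty,\qquad\nabla\ln H(z)^T(x-z)=\sum_j\frac1{y_j}-n,\qquad\frac{H(z)}{H(x)}=\prod_jy_j.$$
Lemma 3.1 and (20) use
$$f(x+\alpha p,\mu)=f(x,\mu)+\alpha g^Tp+\sum_j\big(v_j-\ln(1+v_j)\big).$$
The bound on $\psi_0$ in Theorem 4.2 uses $\lambda_{x^0}(z)=(1-\tau)\lambda_{x^0}(x^*)+\tau e$ with $\lambda_{x^0}(x^*)\ge0$. All of these follow from (a)–(c). The proofs of Theorems 4.2–4.5 now apply as written, and Lemma 2.3 gives the final accuracy. □

As in the linear case, the proofs of Theorem 4.2 and of the first part of Theorem 4.3 need only an attained optimum, not a bounded feasible set. So for every semidefinite program with an optimal solution, the objective values of sign-adapted affine scaling with exact directions converge to the optimum from every strictly feasible point. Muramatsu's example [21] shows that this is false for the ordinary scaling.

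## REFERENCES

[1] W. AI AND S. ZHANG (2005), *An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP*, SIAM J. Optim., 16, pp. 400–417.

[2] K. M. ANSTREICHER (1990), *A standard form variant, and safeguarded linesearch, for the modified Karmarkar algorithm*, Math. Programming, 47, pp. 337–351.

[3] K. M. ANSTREICHER (1999), *Linear programming in $O([n^3/\ln n]L)$ operations*, SIAM J. Optim., 9, pp. 803–812.

[4] E. R. BARNES, S. CHOPRA, AND D. L. JENSEN (1988), *A polynomial time version of the affine scaling algorithm*, Working paper, Graduate School of Business Administration, New York University.

[5] H. H. BAUSCHKE, O. GÜLER, A. S. LEWIS, AND H. S. SENDOV (2001), *Hyperbolic polynomials and convex analysis*, Canad. J. Math., 53, pp. 470–488.

[6] G. CHEN AND M. TEBOULLE (1993), *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim., 3, pp. 538–543.

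[7] D. DEN HERTOG, C. ROOS, AND J.-PH. VIAL (1992), *A complexity reduction for the long-step path-following algorithm for linear programming*, SIAM J. Optim., 2, pp. 71–87.

[8] I. I. DIKIN (1967), *Iterative solution of problems of linear and quadratic programming*, Soviet Math. Dokl., 8, pp. 674–675.

[9] P. DVURECHENSKY AND YU. NESTEROV (2024), *Improved global performance guarantees of second-order methods in convex minimization*, arXiv:2408.11022.

[10] C. C. GONZAGA (1991), *Large step path-following methods for linear programming, Part I: Barrier function method*, SIAM J. Optim., 1, pp. 268–279.

[11] O. GÜLER (1997), *Hyperbolic polynomials and interior point methods for convex programming*, Math. Oper. Res., 22, pp. 350–377.

[12] J. W. HELTON AND V. VINNIKOV (2007), *Linear matrix inequality representation of sets*, Comm. Pure Appl. Math., 60, pp. 654–674.

[13] A. N. IUSEM, B. F. SVAITER, AND J. X. DA CRUZ NETO (1999), *Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds*, SIAM J. Control Optim., 37, pp. 566–588.

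[14] B. JANSEN, C. ROOS, AND T. TERLAKY (1996), *A polynomial primal-dual Dikin-type algorithm for linear programming*, Math. Oper. Res., 21, pp. 341–353.

[15] S. JIANG, R. KYNG, AND G. ZÖCKLEIN (2026), *Solving linear programs in truly matrix multiplication time*, arXiv:2612.24403.

[16] N. KARMARKAR (1984), *A new polynomial-time algorithm for linear programming*, Combinatorica, 4, pp. 373–395.

[17] A. S. LEWIS, P. A. PARRILO, AND M. V. RAMANA (2005), *The Lax conjecture is true*, Proc. Amer. Math. Soc., 133, pp. 2495–2499.

[18] W. F. MASCARENHAS (1997), *The affine scaling algorithm fails for stepsize 0.999*, SIAM J. Optim., 7, pp. 34–46.

[19] N. MEGIDDO AND M. SHUB (1989), *Boundary behavior of interior point algorithms in linear programming*, Math. Oper. Res., 14, pp. 97–146.

[20] R. D. C. MONTEIRO, I. ADLER, AND M. G. C. RESENDE (1990), *A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension*, Math. Oper. Res., 15, pp. 191–214.

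[21] M. MURAMATSU (1998), *Affine scaling algorithm fails for semidefinite programming*, Math. Programming, 83, pp. 393–406.

[22] YU. E. NESTEROV AND M. J. TODD (2002), *On the Riemannian geometry defined by self-concordant barriers and interior-point methods*, Found. Comput. Math., 2, pp. 333–361.

[23] J. PENG, C. ROOS, AND T. TERLAKY (2002), *Self-regular functions and new search directions for linear and semidefinite optimization*, Math. Programming, 93, pp. 129–171.

[24] J. RENEGAR AND M. SONDJAJA (2014), *A polynomial-time affine-scaling method for semidefinite and hyperbolic programming*, arXiv:1410.6734.

[25] C. ROOS AND J.-PH. VIAL (1990), *Long steps with the logarithmic penalty barrier function in linear programming*, in Economic Decision-Making: Games, Econometrics and Optimisation, J. Gabszewicz, J.-F. Richard, and L. Wolsey, eds., Elsevier, Amsterdam, pp. 433–441.

[26] T. TSUCHIYA AND M. MURAMATSU (1995), *Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems*, SIAM J. Optim., 5, pp. 525–551.
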